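# Aligning N ≥ 3 Point Processes under General Costs: A Short Proof of NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

In stochastic event synchrony (SES), events from N point processes are grouped into clusters around exemplars. Dauwels, Weber, Vialatte, Musha and Cichocki sketched a proof that, with general matching costs, finding an optimal alignment is NP-hard for N ≥ 5. They remarked that the case N ≥ 3 requires a more involved argument. This note gives a simpler proof that covers every fixed N ≥ 3. It applies to general (not necessarily Euclidean or symmetric) costs, and to every fixed prior that allows all cluster sizes. The reduction starts from 3-dimensional matching and rewards four links per triple. Its correctness follows from one observation: one of those links excludes the other three.

*Key words:* stochastic event synchrony, exemplar, alignment, 3-dimensional matching, NP-hardness

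## 1 Introduction

Measuring the synchrony of several point processes requires deciding which of their events belong together. In the method of Dauwels et al. [1], this decision is a combinatorial problem, equation (15) of that paper. For N = 2 it reduces to bipartite matching. Proposition 1 of [1] states that it is NP-hard for N ≥ 5, with general costs in place of Euclidean ones. Here we prove that proposition, in the same setting and for all N ≥ 3. The only external result we use is the NP-completeness of 3-dimensional matching [2, 3].

The closest argument is the sketch in [1], from which we keep the source problem and the idea of giving each triple a twin. That sketch also duplicates every ground element, and uses nearly infinite costs and a nearly degenerate prior. It must then show that all duplicates are exemplars, that they absorb unmatched events at no extra cost, that all other exemplars are triples, and that the clusters of those exemplars are complete. The proof below needs none of these devices or steps.

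Related problems with clusters of exactly three points are also known to be hard. Partitioning a graph into three-vertex paths is NP-complete [4]. The reduction of Dyer and Frieze for that problem [5] (see also [6]) uses three vertices per triple and auxiliary vertices at the elements. Crama and Spieksma [7] proved that three-dimensional assignment is NP-hard when a triangle costs the sum of its two shortest sides, which amounts to aligning three processes without deletions. Hardness at N = 3 was thus to be expected, and it is asserted without proof in [1]; our contribution is the short, direct argument. Letting one coordinate of a triple control whether that triple is available resembles a device of Lenstra, Shmoys and Tardos [8].

Section 2 explains the idea, and Section 3 defines the problem. Section 4 contains the proof, and Section 5 concludes.

## 2 Principle

An alignment obeys two rules: a copy cannot have copies of its own, and an exemplar cannot have two copies from the same process. We represent a triple t = (x, y, z) by two events, t and its twin t̃, and place t in the same process as z. The pair may then be used in two ways:

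- ON: t collects x and y, and t̃ collects z, for a reward of 1 each.
- OFF: t̃ collects t, for a reward of 2.

In the OFF state, the first rule shuts out x and y, and the second shuts out z. A triple therefore earns more than 2 only by collecting all three of its elements. Incomplete clusters gain nothing, so there is no need to forbid them.

## 3 Statistical Model

Let E₁, …, E_N be disjoint finite sets of events, one for each point process, with n events in total. An *alignment* partitions the events into clusters, each containing at most one event from every process, and selects one *exemplar* in each cluster. The other events of a cluster are *copies* of its exemplar. If u is a copy of v, we say that the alignment uses the *link* u → v.

Suppose that an alignment has M clusters, with c₁, …, c_M copies. For fixed model parameters, its negative log-probability is, up to an additive constant,

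$$
J=\sum_{m=1}^{M} f(c_m)+\sum_{u\to v} s(u,v), \tag{1}
$$

where the second sum runs over the links used. Problem (15) of [1] is the minimization of J, as written out in equations (17)–(19) and (21) there.

The function f is determined by the prior. With intensity parameter λ > 0, the two choices in [1] are the following:

- For the binomial prior with 0 < p_s < 1,
$$
f(c)=\alpha+\beta(N-1-c),\qquad \alpha=-\log\frac{\lambda}{N}-(N-1)\log p_s,\qquad \beta=\log\frac{p_s}{1-p_s}.
$$
- For the multinomial prior with all γ_c > 0,
$$
f(c)=-\log\frac{\lambda}{N}-\log\gamma_c+\log\binom{N-1}{c}.
$$

The cost s(u, v) is −log p_x(u | v), where p_x is the conditional density of a copy given its exemplar. By *general costs* we mean that s is an arbitrary table supplied with the input. As noted in [1, Section 3], it need not be symmetric or non-negative. Any finite table arises from some density: place the events at distinct points, prescribe p_x(· | v) on small enough neighborhoods of those points, and put the remaining mass elsewhere.

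## 4 Complexity

### 4.1 General prior

An instance of *3-dimensional matching* consists of disjoint finite sets X, Y, Z, a set of triples T ⊆ X × Y × Z, and an integer k. Let ν be the largest number of pairwise disjoint triples in T. Deciding whether ν ≥ k is NP-complete, even when |X| = |Y| = |Z| = k [2; 3, problem SP1].

**Proposition 1** *For every fixed N ≥ 3 and every fixed f : {0, …, N − 1} → ℝ, minimizing (1) with general costs is NP-hard.*

*Proof.* Given an instance of 3-dimensional matching, introduce a twin t̃ for every t ∈ T, and set

$$
E_1=X\cup\{\tilde t: t\in T\},\qquad E_2=Y,\qquad E_3=Z\cup T .
$$

If N > 3, put one new event in each further process. Every triple t = (x, y, z) owns four possible links, with rewards w as follows:

| link | x → t | y → t | z → t̃ | t → t̃ |
|---|---|---|---|---|
| reward w | 1 | 1 | 1 | 2 |

All other links have reward 0. Let W be the total reward of the links used by an alignment. We claim that

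$$
\max W=2|T|+\nu . \tag{2}
$$

*Upper bound.* The link t → t̃ excludes the other three links of t. It excludes x → t and y → t because t is then not an exemplar, and it excludes z → t̃ because z and t both lie in E₃. Hence a triple earns at most 2, unless all three of its unit links are used, in which case it earns 3. The triples that earn 3 are pairwise disjoint, since no event is a copy of two exemplars. Thus W ≤ 2|T| + ν.

*Lower bound.* Choose ν pairwise disjoint triples. For each chosen t = (x, y, z), form the clusters {t, x, y} and {t̃, z}, with exemplars t and t̃. For every other triple, form {t̃, t}, with exemplar t̃. Leave the remaining events as singletons. This is an alignment with W = 2|T| + ν, which proves (2).

*From rewards to costs.* Fix an integer F ≥ max |f|, and set K = 2Fn + 1 and s = −Kw. This integer table is computable in polynomial time. Every alignment has at most n clusters, so |J + KW| ≤ Fn < K/2. Since W is an integer, (2) gives

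$$
\nu\ge k\quad\Longleftrightarrow\quad \min J<-K\left(2|T|+k-\tfrac12\right). \qquad\blacksquare
$$

Hardness for a fixed prior implies hardness when the prior is part of the input. Taking N ≥ 5 therefore gives Proposition 1 of [1], for both of its priors.

### 4.2 Binomial prior

For the binomial prior, the factor K and the negative costs can also be avoided. An alignment with L links has M = n − L clusters, so

$$
\sum_{m=1}^{M} f(c_m)=\bigl(\alpha+(N-1)\beta\bigr)n-(\alpha+N\beta)L .
$$

The choice s = α + Nβ − w then yields, by (2),

$$
\min J=\bigl(\alpha+(N-1)\beta\bigr)n-2|T|-\nu . \tag{3}
$$

Three cost values, independent of the instance, thus suffice for hardness. They are non-negative whenever α + Nβ ≥ 2. This holds for p_s close enough to 1, because α + Nβ = −log(λ/N) + log p_s − N log(1 − p_s).

## 5 Conclusion

With general costs, and with any fixed prior that allows all cluster sizes, the SES alignment problem is NP-hard for every N ≥ 3. Since N = 2 is solvable by matching [1], this threshold is sharp unless P = NP. The two rules that define an alignment provide all the exclusions the reduction needs. As in [1], the hardness statement concerns general costs, and we make no claim about the Gaussian costs used for bump models in the time-frequency plane.
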